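# Cramér–Rao Efficiency for Low-Rank Pairwise Comparisons with Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank logistic models extend the Bradley-Terry-Luce (BTL) model to intransitive preferences. We ask whether the comparisons that a semi-random adversary adds can be used to their full value in these models. The adversary adds pairs to an Erdős–Rényi graph $G(n,p)$ before any outcome is drawn, and each observed pair is compared $k\le n$ times. The matrix of log-odds is bounded, has bounded and known rank, and is nondegenerate. When $np\gtrsim\log^2 n$, a polynomial-time estimator has entry-wise error $O(\sqrt{\log n/(npk)})$ against every such adversary. When $np\gg\log^3 n$ and the maximum degree is $o((np)^2k/\log^3 n)$, a second polynomial-time estimator attains the Cramér–Rao bound of the entire observed graph, for every pair and with the exact constant. Conversely, already in rank two, an adversary with maximum degree much larger than $(np)^2k$ can make this bound unattainable by any estimator. Thus, up to logarithmic factors, efficiency can be guaranteed until the degrees reach $(np)^2k$, and no further.

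## 1 Introduction

*Preference estimation from pairwise comparisons* is best understood when the compared pairs are sampled uniformly. Real comparison graphs are rarely uniform. The *semi-random adversary* model allows for this by letting an adversary add pairs to a uniform sample.

Yang, Chen, Orecchia and Ma [23] and Lee, Makur and Singh [14] studied this model for BTL scores. They reweight the observed graph until it resembles a uniform sample, and obtain the uniform-sampling error rate under density conditions. Yang and Ma [24] then showed that, up to logarithmic factors, the BTL model needs no reweighting.

These guarantees say that the extra comparisons do no harm. However, the motivating examples, such as the block models of [14], contain far more data on some items than on others. One would like to estimate each pair as well as *all* the data allow. Reweighting works against this goal, since it caps every weighted degree at the base level.

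It is also desirable to go beyond one score per item, since a single score cannot describe cyclic preferences. The standard remedy is a skew-symmetric matrix of log-odds with low rank. Its information matrix is not a graph Laplacian, so the cut and level-set arguments available for BTL do not apply. *In this work, we determine, up to logarithmic factors, how many comparisons per item an adversary can add to a low-rank model before they can no longer be used efficiently.*

### 1.1 Contributions

The following results hold for the bounded, nondegenerate class of Section 2.1, with $k\le n$ and an adversary that does not see the outcomes.

- For $np\gtrsim\log^2 n$, we obtain entry-wise error $O(\sqrt{\log n/(npk)})$ in polynomial time against every adversary (Theorem 1).
- For $np\gg\log^3 n$ and maximum degree $o((np)^2k/\log^3 n)$, we attain the Cramér–Rao variance of the full graph for every pair (Theorem 2). This is our main result.
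  - The estimator is asymptotically normal and comes with a consistent variance estimate.
  - If $np\gg\sqrt{n\log^3 n/k}$, the degree condition is automatic.
- We show in rank two that the degree condition cannot be relaxed beyond $(np)^2k$ (Theorem 3). At maximum degree of order $D\ge(np)^2k$, every estimator can be forced to lose a factor of order $\sqrt{D/((np)^2k)}$ in squared error.

### 1.2 Related Work

Entry-wise BTL bounds under uniform sampling are due to [6], among others. On general graphs, errors have been related to effective resistance when each pair is compared many times [5, 11]. The semi-random results [14, 23, 24] give one bound for all items, and [24] leaves pair-specific errors as a direction for future work. We study that question in the larger low-rank model. We do not claim an improvement for a statistician who knows that BTL holds.

Low-rank comparison models appear in [1, 15, 16, 18]. For matrix completion, Cramér–Rao efficiency is known under uniform sampling [7]. Entry-specific rates are known for known monotone sampling probabilities [22], and for additive and rank-one matrices on arbitrary patterns [8]. Semi-random completion was introduced by Cheng and Ge [9]. Kelner et al. [13] obtained high accuracy, with an error that scales with the largest noise entry. We know of no published efficiency theorem for general rank under semi-random sampling.

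Several of our ingredients have precedents. Spectral reweighting comes from [9, 23] and is used in [14]. Our initialization follows [3, 10]. Shrinking a set of bad rows by expansion recalls [13, 19]. Removing bias with complex randomness goes back to Stefanski [20], and other corrections for estimating equations are given in [2, 17]. Lemma 2 uses the generalized polar decomposition [12]. Theorem 3 exploits the mechanism of many weak instruments [4].

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{2,\infty}$ for the Frobenius norm, the largest entry and the largest row norm. The rows of $X$ are $x_i$. Matrices of size $n\times r$ are also treated as vectors of length $nr$. For real $H\succ0$, let $\|u\|_H=\|H^{1/2}u\|$. Transposes do not conjugate.

The constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on the parameter $h$ below, and $n$ is sufficiently large. "With high probability" means with probability $1-O(n^{-10})$. We treat convex programs as solved exactly.

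## 2 Problem Formulation

### 2.1 Low-Rank Comparison Model

Item $i$ is preferred to item $j$ with probability
$$p_{ij}=g(M_{ij}),\qquad g(t)=1/(1+e^{-t}).$$
For $h\ge2$, let $\mathcal M(r,h)$ be the set of skew-symmetric $n\times n$ matrices of rank $r$ such that
$$\|M\|_{\max}\le\log h,\qquad \sigma_r(M)\ge n/h,\qquad \min_i\|M_{i\cdot}\|\ge\sqrt n/h. \tag{1}$$
These conditions bound $r$ in terms of $h$. The BTL model $M_{ij}=\theta_i-\theta_j$ belongs to $\mathcal M(2,h)$ if its dynamic range is at most $h$ and the $\theta_i$ have empirical standard deviation at least $1/h$.

The rank is even, and $M=XJX^{\mathrm T}$ for some $X\in\mathbb R^{n\times r}$. Here $J$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $Y\in\mathbb C^{n\times r}$, put $m_{ij}(Y)=y_i^{\mathrm T}Jy_j$.

### 2.2 Semi-Random Observation Graph Model

A base graph $\mathcal G_0\sim G(n,p)$ is drawn. An adversary who knows $M$ and $\mathcal G_0$ chooses any graph $\mathcal G=([n],\mathcal E)$ containing $\mathcal G_0$. Let $d_{\max}$ be its maximum degree. By monotone coupling, this includes the model of [14], where pairs appear independently with probabilities $q_{ij}\in[p,1]$.

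Each pair in $\mathcal E$ is then compared $k$ times independently, where $1\le k\le n$. We index comparisons by $\alpha$, and also use $\alpha$ for the underlying pair $(i,j)$, $i<j$. The outcome is $o_\alpha\sim\mathsf{Bernoulli}(p_\alpha)$, and the noise is $\xi_\alpha=o_\alpha-p_\alpha$. Let $\hat p_{ij}$ be the fraction of comparisons with $j$ that $i$ wins. The statistician knows $p,r,h$ and $\mathcal G$, but not $\mathcal G_0$.

### 2.3 Cramér–Rao Bound

The tangent space of the model is
$$\mathcal T=\{uJX^{\mathrm T}+XJu^{\mathrm T}:u\in\mathbb R^{n\times r}\},$$
which does not depend on the choice of $X$. The Fisher information is the form $\langle A,B\rangle_{\mathcal G}=\sum_\alpha g'(M_\alpha)A_\alpha B_\alpha$ on $\mathcal T$. The Cramér–Rao bound for $M_{ij}$ is
$$v_{ij}=\sup\{A_{ij}^2:\ A\in\mathcal T,\ \langle A,A\rangle_{\mathcal G}\le1\}. \tag{2}$$
Adding pairs can only decrease $v_{ij}$. If $\mathcal T$ is replaced by the BTL tangent space, (2) is an effective resistance.

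With high probability the form is positive definite (Appendix B). Then some $A^{ij}\in\mathcal T$ satisfies $\langle A^{ij},A\rangle_{\mathcal G}=A_{ij}$ for all $A\in\mathcal T$. The *efficient linear term*
$$L_{ij}=\sum_\alpha A^{ij}_\alpha\,\xi_\alpha$$
has mean zero and variance exactly $v_{ij}$, given $\mathcal G$.

## 3 Main Results on Entry-Wise Estimation

### 3.1 Weighted Algorithm Overview

Let $\rho$ be a small constant depending on $h$. Put $\lambda=\rho^{10}$ and $T=\lceil\log_2n\rceil$, and let $\mathbb B\subset\mathbb R^r$ be the ball of radius $3h^2$. Assign each pair independently to a *last fold* with probability $1/2$, and otherwise uniformly to one of $2T+1$ *small folds*. For a fold with assignment probability $\pi$, write $d=\pi np$. Each step below uses a new fold.

**Reweighting.** A symmetric matrix $W$ supported on the observed pairs of the fold is *admissible* if its entries lie in $[0,1]$, its row sums are at most $2d$, and
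$$N=W/d-\mathbf 1\mathbf 1^{\mathrm T}/n\quad\text{satisfies}\quad\|N\|\le\lambda .$$
Given a current estimate $Z$ of the factor $X$, put $G_i=\sum_jN_{ij}z_jz_j^{\mathrm T}$. We choose an admissible $W$ minimizing the convex function $\sum_i(\|G_i\|-\sqrt\rho)_+^2$. We then flag the items in $V=\{i:\|G_i\|>2\sqrt\rho\}$. Let $\Pi_V$ be the projection onto the flagged rows.

**Initialization.** Let $\ell(t;o)=\log(1+e^t)-ot$, and let $\gamma_2(A)=\min_{A=BC^{\mathrm T}}\|B\|_{2,\infty}\|C\|_{2,\infty}$. For any admissible $W$, minimize $\sum_{i<j}W_{ij}\ell(A_{ij};\hat p_{ij})$ over skew-symmetric $A$ with $\gamma_2(A)\le h^3$.

Truncate the real Schur form of the minimizer to rank $r$. Write the result as $QJQ^{\mathrm T}$, with its singular values on the diagonal of the diagonal matrix $Q^{\mathrm T}Q$. The first estimate $Z$ is $Q$ with its rows projected onto $\mathbb B$. To remove the ambiguity in the factorization, we use the linear map
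$$\Gamma u=\sqrt n\,\mathrm{sym}(Q^+uJ),$$
where $Q^+$ is the pseudoinverse and $\mathrm{sym}(B)=(B+B^{\mathrm T})/2$.

**Repair.** Reweight at $Z$. Replace each $z_i$, simultaneously, by a minimizer of $\sum_jW_{ij}\ell(y^{\mathrm T}Jz_j;\hat p_{ij})$ over $y\in\mathbb B$.

**Refinement.** This step takes $Z$, weights $w_\alpha$, a set $V$, a scale $\mu$ and a radius $\epsilon$. For each comparison in the fold, independently draw $\omega_\alpha=4e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\frac12\cos\varphi)/2\pi$. Then
$$\mathbb E\,\omega_\alpha=1,\qquad \mathbb E\,\omega_\alpha^l=0\quad(l\ge2). \tag{3}$$
With $b_\alpha=\nabla m_\alpha(Z)$, define
$$F(Y)=\mu\Gamma^{\mathrm T}\Gamma Y+\mu\Pi_V(Y-Z)+\sum_\alpha\omega_\alpha w_\alpha b_\alpha\big(g(m_\alpha(Y))-o_\alpha\big),$$
$$H=\mu\Gamma^{\mathrm T}\Gamma+\mu\Pi_V+\sum_\alpha w_\alpha g'(m_\alpha(Z))\,b_\alpha b_\alpha^{\mathrm T}.$$
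Let $\mathcal B=\{Y\in\mathbb C^{n\times r}:\|Y-Z\|_{2,\infty}\le\epsilon\}$. The output is the fixed point of
$$Y\mapsto\mathrm{proj}_{\mathcal B}\big(Y-H^{-1}F(Y)\big), \tag{4}$$
where the projection is in the norm $\|\cdot\|_H$. We will show that (4) is a $\frac12$-contraction with high probability. Hence $O(\log n)$ iterations give any inverse-polynomial accuracy.

**Algorithm 1.** Initialize. Run $T$ rounds of repair followed by refinement, and refine once more on the last fold. Before each refinement, reweight at the current $Z$, and use $w_\alpha=W_\alpha$, $\mu=dk$ and $\epsilon=\rho$. After each refinement, take real parts and project the rows onto $\mathbb B$. Return the final $\hat Z$ and $\hat M=\hat ZJ\hat Z^{\mathrm T}$.

The two steps play different roles. Repair shrinks the set of grossly wrong rows, but may multiply the error of the other rows by a constant. Refinement returns those rows to the noise level. It can do so because, by (3), the effect of each comparison becomes exactly linear in its noise after averaging over its complex weight.

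### 3.2 Entry-Wise Error Bounds

**Theorem 1 (Error Bound for Every Adversary).** *There are constants $c_0,c_1$, depending only on $h$, with the following property. Let $M\in\mathcal M(r,h)$, $k\le n$ and $np\ge c_0\log^2n$. Against every adversary of Section 2.2, Algorithm 1 satisfies*
$$\|\hat M-M\|_{\max}\le c_1\sqrt{\frac{\log n}{npk}}$$
*with probability $1-O(n^{-5})$.*

Theorem 1 is proved in Appendix A. The rate is the one known to be optimal for BTL under uniform sampling [6]. The same bound follows for the average winning probabilities $\frac1n\sum_jp_{ij}$, and hence for ranking by them.

## 4 Main Results on Efficient Estimation

### 4.1 Attaining the Cramér–Rao Bound

We now remove the graph weights and use almost all the data.

**Algorithm 2.** Fix $\delta\in(0,1)$, and let $\eta=c\delta^2/\log n$ for a small constant $c$.

1. Select each pair independently with probability $\eta$. Run Algorithm 1 on the selected pairs, with base probability $\eta p$, to obtain $Z$ and $\Gamma$.
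2. Refine $Z$ on all remaining comparisons. Use $w_\alpha=1$, $V=\emptyset$, $\mu=npk$ and $\epsilon=C\sqrt{\log n/(\eta\mu)}$ for a large constant $C$.
3. Let $\hat Z$ be the average real part of the output of step 2 over $\lceil1/\eta\rceil$ independent draws of the complex weights.
4. Return $\hat M=\hat ZJ\hat Z^{\mathrm T}$ and $\hat v_{ij}=b_{ij}^{\mathrm T}H^{-1}b_{ij}$.

**Theorem 2 (Efficiency for Every Pair).** *There are constants $c_2,c_3,c_4>0$, depending only on $h$, with the following property. Let $M\in\mathcal M(r,h)$, $k\le n$, $\delta\in(0,1)$ and $np\ge c_2\delta^{-2}\log^3n$. Suppose that, with probability at least $1-n^{-5}$, the adversary's graph satisfies*
$$d_{\max}\le c_3\,\delta^4\,\frac{(np)^2k}{\log^3n}. \tag{5}$$
*Then, with probability $1-O(n^{-5})$, Algorithm 2 satisfies, for all $i\neq j$,*
$$|\hat M_{ij}-M_{ij}-L_{ij}|\le\delta\sqrt{v_{ij}},\qquad \Big|\frac{\hat v_{ij}}{v_{ij}}-1\Big|\le\delta,\qquad |\hat M_{ij}-M_{ij}|\le c_4\sqrt{v_{ij}\log n}.$$
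*Moreover, for each pair, $(\hat M_{ij}-M_{ij})/\sqrt{v_{ij}}$ is within $O(\delta)$ of $\mathcal N(0,1)$ in Kolmogorov distance.*

Theorem 2 is proved in Appendix B. Apart from (5), the added pairs are unrestricted, and the normalized spectral gap of $\mathcal G$ may vanish. Taking $\delta\to0$ gives asymptotically valid confidence intervals whose width is that of the Cramér–Rao bound.

For example, suppose that a block of at least $n/h$ items is sampled internally with probability $q\gg p$, and that its submatrix belongs to $\mathcal M(r,h)$ in its own dimension. Tangent matrices restrict to tangent matrices of the block. Bound (11) below, applied to the block, therefore gives $v_{ij}\lesssim1/(nqk)$ for pairs inside it. As long as (5) holds, these pairs are estimated at their own faster rate, without the block being known.

### 4.2 Necessity of the Degree Condition

**Theorem 3 (Inefficiency Above the Threshold).** *There are absolute constants $c,C>0$ with the following property. Let $np\ge C\log n$, and let $D$ be an integer with $(np)^2k\le D\le n/2$. There are sampling probabilities $q_{ij}\in\{p,1\}$ and a finite family $\mathcal F\subset\mathcal M(2,8)$ such that:*

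1. *For each $M\in\mathcal F$, with probability $1-O(n^{-5})$, we have $d_{\max}\le2D$ and $v_{12}\le C/\sqrt{Dk}$.*
2. *For every estimator, some $M\in\mathcal F$ satisfies $\mathbb P\big(|\hat M_{12}-M_{12}|\ge c/\sqrt{npk}\big)\ge1/3$.*

Theorem 3 is proved in Appendix C. With constant probability, the squared error exceeds $v_{12}$ by a factor of order $\sqrt{D/((np)^2k)}$. This holds even if the estimator knows the adversary and $\mathcal G_0$.

The adversary compares items 1 and 2 with many opponents that are almost identical. The small differences among these opponents carry a large amount of Fisher information. However, they are too small to be learned from the opponents' other comparisons.

## 5 Conclusion

For bounded nondegenerate low-rank models with $np\gg\log^3n$, an outcome-oblivious adversary's comparisons can be used at full efficiency while the degrees are $o((np)^2k/\log^3n)$. Above $(np)^2k$, this can be impossible. We leave open the $\log^3n$ gap, whether $np\gtrsim\log n$ suffices in Theorem 1, and adversaries who see outcomes as in [24].

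## Appendix A Proof of Theorem 1

We use two standard inequalities, each failing with probability at most $n^{-200}$.

- *Hoeffding.* A sum of independent centered variables bounded by numbers $t_l$ is $O\big((\sum_lt_l^2\log n)^{1/2}\big)$.
- *Matrix Bernstein* [21]. Let $B_l$ be independent centered matrices of size at most $n^2$. If $\|B_l\|\le t$, and both $\|\sum\mathbb EB_lB_l^*\|$ and $\|\sum\mathbb EB_l^*B_l\|$ are at most $\sigma^2$, then $\|\sum B_l\|\lesssim\sigma\sqrt{\log n}+t\log n$.

In this appendix, implied constants do not depend on $\rho$. We take $\rho$ small, and then $c_0$ so large that every fold has $d\ge\rho^{-22}\log n$.

Let $\tilde X$ span the column space of $M$, with $\tilde X^{\mathrm T}\tilde X=nI$. By (1), $\|\tilde x_i\|\le h\log h$. Writing $M=\tilde X(\tilde X^{\mathrm T}M/n)$ gives $\gamma_2(M)\le h^3$.

Call a graph *$d$-typical* if its degrees are at least $d/2$, its adjacency matrix is admissible, and the corresponding $N$ satisfies
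$$\max_i\Big\|\sum_jN_{ij}\tilde x_j\tilde x_j^{\mathrm T}\Big\|\le\lambda.$$
By Bernstein's inequality, $G(n,d/n)$ is $d$-typical with high probability, since the deviations are $O(\sqrt{\log n/d})=O(\rho^{11})$.

We condition on the graphs and folds, and assume that the base graph of each fold is typical. The noise in each fold is then independent of everything computed before that fold is used.

The first lemma is the main probabilistic tool. It applies to any weights.

**Lemma 1 (Complex Reweighting).** *There is a constant $C_0$ with the following property. Fix at most $n^3$ comparisons, weights $w_\alpha\in[0,1]$, and a real matrix $P\succeq0$. Fix real $Z$ and $X^\circ$ such that the rows of $Z$ lie in $\mathbb B$ and $\|X^\circ-Z\|_{2,\infty}\le\epsilon/4$. Put*
$$f_\alpha(Y)=g(m_\alpha(Y))-g(m_\alpha(X^\circ)),$$
$$F^\circ(Y)=P(Y-X^\circ)+\sum_\alpha\omega_\alpha w_\alpha b_\alpha\big(f_\alpha(Y)-\xi_\alpha\big),$$
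$$H=P+\sum_\alpha w_\alpha g'(m_\alpha(Z))b_\alpha b_\alpha^{\mathrm T}.$$
*Suppose that $H\succeq\nu I$, and that the total weight at each item is at most $\bar\nu$, where $\bar\nu\ge\nu$. Suppose also that*
$$\epsilon\ge C_0\sqrt{\log n/\nu},\qquad \vartheta:=\epsilon\sqrt{\bar\nu/\nu}\le1/C_0 .$$
*Fix at most $n^2$ real vectors $a$. Then the following hold with high probability.*

*(a) The map (4) for $F^\circ$ is a $\frac12$-contraction. Adding any constant vector $q$ to $F^\circ$ moves its fixed point $\hat Y$ by at most $2\|q\|/\nu$ in Euclidean norm.*

*(b) $\|\hat Y-X^\circ\|_{2,\infty}\lesssim\sqrt{\log n/\nu}$.*

*(c) Each of the given vectors satisfies*
$$\Big|a^{\mathrm T}(\hat Y-X^\circ)-\sum_\alpha\omega_\alpha w_\alpha\xi_\alpha\,a^{\mathrm T}H^{-1}b_\alpha\Big|\lesssim\vartheta\sqrt{\log n}\,\|a\|_{H^{-1}}.$$

**Lemma 2 (Initialization).** *With high probability, the eigenvalues of $Q^{\mathrm T}Q$ lie in $[n/(2h),Cn]$, and there is an $X$ with rows in $\mathbb B$ such that*
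$$M=XJX^{\mathrm T},\qquad\Gamma X=0,\qquad\|X-Q\|_F^2\lesssim\lambda n.$$

**Lemma 3 (Information Bound).** *Let the eigenvalues of $Q^{\mathrm T}Q$ be of order $n$, and let $W$ be admissible. Let $Z$ have rows in $\mathbb B$ and satisfy $\|Z-Q\|_F\lesssim\rho\sqrt n$. Then, for all real $u$,*
$$\|\Gamma u\|_F^2+\|\Pi_Vu\|_F^2+\frac1d\sum_{i<j}W_{ij}(b_{ij}^{\mathrm T}u)^2\gtrsim\|u\|_F^2 .$$

From now on, $X$ is the factor from Lemma 2. Call $Z$ *$(t,s)$-accurate* if its rows lie in $\mathbb B$ and at most $s$ of them satisfy $\|z_i-x_i\|>t$.

**Lemma 4 (One Round).** *Let $s\le\rho^4n$. With high probability:*

*(a) Repair turns a $(\rho^2,s)$-accurate estimate into a $(\rho/4,C\rho^{16}s)$-accurate one.*

*(b) Refinement turns a $(\rho/4,s)$-accurate estimate into a $(\rho^2,C\rho^{-4}s)$-accurate one. If $s=0$, every row of the output has error $O(\sqrt{\log n/(dk)})$.*

We now prove the theorem. By Lemma 2, the first estimate has at most $C\lambda n/\rho^4\le\rho^4n$ rows with error above $\rho^2$. By Lemma 4, each round multiplies this bound by $C\rho^{12}\le1/2$. After $T$ rounds, no such row remains.

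The last fold has $d=np/2$, so Lemma 4(b) gives
$$\|\hat Z-X\|_{2,\infty}\lesssim\sqrt{\log n/(npk)}. \tag{6}$$
Since all rows are bounded, the theorem follows. ∎

### A.1 Proof of Lemma 1

We scale the noise by $s\in[0,1]$ and control an exponential potential as $s$ increases. Implied constants do not depend on $C_0$.

**Step 1: Contraction.** On $\mathcal B$, the numbers $m_\alpha(Y)$ are bounded and have imaginary part at most $1$. Thus $f_\alpha$ is holomorphic, $|f_\alpha|\lesssim\epsilon$, and $\|\nabla f_\alpha(Y)-\nabla f_\alpha(Z)\|\lesssim\epsilon$. Since $g'\gtrsim1$ on the relevant real interval,
$$\sum_\alpha w_\alpha|b_\alpha^{\mathrm T}u|^2\lesssim\|u\|_H^2,\qquad\|b_\alpha\|_{H^{-1}}\lesssim\nu^{-1/2}. \tag{7}$$
Define
$$\mathcal L=H^{-1}\sum_\alpha\omega_\alpha w_\alpha\xi_\alpha b_\alpha,\qquad E=H^{-1/2}\sum_\alpha(\omega_\alpha-1)w_\alpha g'(m_\alpha(Z))b_\alpha b_\alpha^{\mathrm T}H^{-1/2}.$$
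Let $\Omega(t)$ be the event that both $\|E\|$ and $\|\mathcal L\|_{2,\infty}$ are at most $t\sqrt{\log n/\nu}$. By (7) and the two concentration inequalities, some constant $t_0$ makes $\Omega=\Omega(t_0)$ fail with probability at most $n^{-100}$. Put $\Omega'=\Omega(t_0+2)$.

Let $K(Y)$ be the Jacobian of $F^\circ$. Then
$$K(Y)-H=H^{1/2}EH^{1/2}+\sum_\alpha\omega_\alpha w_\alpha b_\alpha\big(\nabla f_\alpha(Y)-\nabla f_\alpha(Z)\big)^{\mathrm T}.$$
Each gradient involves only two rows, so
$$\sum_\alpha w_\alpha\big|(\nabla f_\alpha(Y)-\nabla f_\alpha(Z))^{\mathrm T}u\big|^2\lesssim\epsilon^2\bar\nu\|u\|_F^2\le\vartheta^2\|u\|_H^2 .$$
By Cauchy–Schwarz and (7), on $\Omega'$ we have
$$\|H^{-1/2}K(Y)H^{-1/2}-I\|\le C\vartheta\le1/2\qquad\text{for all }Y\in\mathcal B. \tag{8}$$
Projections are nonexpansive, so (4) is a $\frac12$-contraction. Adding $q$ moves the fixed point by at most $2\|q\|_{H^{-1}}$ in $\|\cdot\|_H$. This proves (a).

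**Step 2: Derivatives.** On $\Omega'$, let $Y_s$ be the fixed point when every $\xi_\alpha$ is replaced by $s\xi_\alpha$. It is Lipschitz in $s$. Put
$$R=R_s=Y_s-X^\circ-s\mathcal L,\qquad\text{so that }R_0=0.$$
If $Y_s$ is interior to $\mathcal B$, it is a zero of the estimating map. Writing $K=K(Y_s)$, the implicit function theorem then gives
$$\partial_sR=\sum_\alpha U_\alpha,\qquad U_\alpha=\omega_\alpha\xi_\alpha w_\alpha(K^{-1}-H^{-1})b_\alpha,$$
$$\partial_{\omega_\alpha}R=w_\alpha\big[s\xi_\alpha(K^{-1}-H^{-1})b_\alpha-f_\alpha(Y_s)K^{-1}b_\alpha\big].$$

Let $\mathcal C$ consist of the given vectors and the coordinate vectors, normalized in $\|\cdot\|_{H^{-1}}$ and multiplied by $\pm1$ and $\pm\mathrm i$. For $a\in\mathcal C$, define on $\Omega'$
$$\kappa_{a\alpha}^2=w_\alpha\big(|a^{\mathrm T}(K^{-1}-H^{-1})b_\alpha|^2+\epsilon^2|a^{\mathrm T}K^{-1}b_\alpha|^2\big).$$
By (7), (8) and $\epsilon\le\vartheta$,
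$$\sum_\alpha\kappa_{a\alpha}^2\lesssim\vartheta^2,\qquad\kappa_{a\alpha}\lesssim\vartheta/\sqrt\nu,\qquad|a^{\mathrm T}U_\alpha|+|a^{\mathrm T}\partial_{\omega_\alpha}R|\lesssim\kappa_{a\alpha}, \tag{9}$$
where the last bound applies at interior points.

**Step 3: The potential.** Let $\beta=c_*\sqrt{\log n}/\vartheta$ for a small constant $c_*$, and let $\tau=n^{30}$. Define
$$\phi_a=\exp(\beta\,\mathrm{Re}\,a^{\mathrm T}R),\qquad\Phi=\sum_{a\in\mathcal C}\phi_a,\qquad\chi(x)=\int_0^x(1-y/\tau)_+\,dy .$$
If $\Phi\le\tau$, then
$$|a^{\mathrm T}R|\lesssim\vartheta\sqrt{\log n}\quad\text{for all }a\in\mathcal C,\qquad\|R\|_{2,\infty}\lesssim\sqrt{\log n/\nu}. \tag{10}$$
For large $C_0$, this implies $\|Y_s-Z\|_{2,\infty}\le\epsilon/2$ on $\Omega'$, so $Y_s$ is interior.

Let $\psi(s)=\mathbb E[\mathbf 1_\Omega\,\chi(\Phi)]$. Then
$$\psi'(s)=\beta\sum_\alpha\mathbb E[\mathbf 1_\Omega S_\alpha],\qquad S_\alpha=\sum_a\chi'(\Phi)\phi_a\,\mathrm{Re}\,a^{\mathrm T}U_\alpha,$$
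where $S_\alpha=0$ when $\Phi\ge\tau$.

Let $\Omega_\alpha$ be the event that $\Omega(t_0+1)$ holds after setting $\omega_\alpha=0$. It does not depend on $(\omega_\alpha,\xi_\alpha)$. A single term changes $E$ and $\mathcal L$ by $O(1/\nu)$. Hence $\Omega\subseteq\Omega_\alpha$, and on $\Omega_\alpha$ the event $\Omega'$ holds for all values $|\omega_\alpha|\le5$ and $|\xi_\alpha|\le1$.

By (9), $\beta|S_\alpha|\le\tau$. Replacing $\mathbf 1_\Omega$ by $\mathbf 1_{\Omega_\alpha}$ in every term therefore changes $\psi'$ by at most $n^3\tau n^{-100}$.

**Step 4: One comparison.** Fix $\alpha$ and condition on all other terms, within $\Omega_\alpha$. Let $\mathbb E_\alpha$ average over $(\omega_\alpha,\xi_\alpha)$. A superscript $0$ denotes the value at $\omega_\alpha=0$, which does not depend on $\xi_\alpha$.

If $\Phi>\tau$ for all values $|\omega_\alpha|\le5$ and $|\xi_\alpha|\le1$, then $S_\alpha=0$. Otherwise, some value puts $Y_s$ within $\epsilon/2$ of $Z$. By the contraction property, changing this one term moves $Y_s$ by $O(1/\nu)$. Thus $Y_s$ is interior for all these values, and is holomorphic in $|\omega_\alpha|<5$.

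Put $\Delta_a=a^{\mathrm T}(R-R^0)$. By (9), $\beta|\Delta_a|\lesssim\sqrt{\log n/\nu}$, which is at most $1$ for large $C_0$. Hence $\phi_a/\phi_a^0\in[1/e,e]$ and $\Phi\le e^2\tau$ for all these values.

Now $U_\alpha$ equals $\omega_\alpha\xi_\alpha$ times a holomorphic function of $\omega_\alpha$, whose value at $0$ does not depend on $\xi_\alpha$. By (3), averaging over $\omega_\alpha$ leaves $\xi_\alpha$ times that value. Therefore
$$\mathbb E_\alpha U_\alpha=0 .$$
We may thus subtract $\chi'(\Phi^0)\phi_a^0$ from $\chi'(\Phi)\phi_a$ inside $\mathbb E_\alpha S_\alpha$. Since $0\le\chi'\le1$ and $\chi'$ is $(1/\tau)$-Lipschitz,
$$|\chi'(\Phi)\phi_a-\chi'(\Phi^0)\phi_a^0|\lesssim\beta\phi_a^0\Big(|\Delta_a|+\frac1\tau\sum_{a'}\phi_{a'}^0|\Delta_{a'}|\Big).$$
Using (9), Cauchy–Schwarz and $\Phi^0\lesssim\tau$, we obtain
$$\mathbb E_\alpha S_\alpha\lesssim\beta\sum_a\phi_a^0\,\mathbb E_\alpha\big(|\Delta_a|^2+\kappa_{a\alpha}^2\big).$$

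The function $\Delta_a$ is holomorphic in $\omega_\alpha$ and vanishes at $0$. The law of $\omega_\alpha$ has density between $1/2$ and $3/2$ relative to the uniform law on its circle. Parseval's identity therefore gives
$$\mathbb E_\alpha|\Delta_a|^2\lesssim\mathbb E_\alpha|\partial_{\omega_\alpha}\Delta_a|^2\lesssim\mathbb E_\alpha\kappa_{a\alpha}^2 .$$
In both cases, we conclude that
$$\mathbb E_\alpha S_\alpha\lesssim\beta\,\mathbb E_\alpha\Big[\mathbf 1\{\Phi\le e^2\tau\}\sum_a\phi_a\kappa_{a\alpha}^2\Big].$$

**Step 5: Conclusion.** Sum over $\alpha$, using $\Omega_\alpha\subseteq\Omega'$, the first bound in (9), and $x\mathbf 1\{x\le e^2\tau\}\lesssim\chi(x)$. For small $c_*$, this gives
$$\psi'(s)\le C\beta^2\vartheta^2\big(\psi(s)+\tau n^{-100}\big)+n^3\tau n^{-100}\le\psi(s)\log n+1 .$$
Since $\psi(0)\le|\mathcal C|$, we get $\psi(1)\le n^4$. As $\chi(\tau)=\tau/2$, Markov's inequality shows that $\Omega$ and $\Phi\le\tau$ both hold at $s=1$ with high probability. Now (10) gives (b) and (c). ∎

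### A.2 Proof of Lemma 2

Let $\Delta$ be the minimizer minus $M$. Then $\gamma_2(\Delta)\lesssim1$, and the entrywise square satisfies $\gamma_2(\Delta\circ\Delta)\le\gamma_2(\Delta)^2$. Thus both $\Delta$ and $\Delta\circ\Delta$ have nuclear norm $O(n)$.

Strong convexity of $\ell$ on bounded intervals and matrix Bernstein give
$$\sum_{i,j}W_{ij}\Delta_{ij}^2\lesssim\sum_{i,j}W_{ij}(\hat p_{ij}-p_{ij})\Delta_{ij}\lesssim n\sqrt{d\log n}.$$
The left side is at least $d(\|\Delta\|_F^2/n-C\lambda n)$, because $\|N\|\le\lambda$. Hence $\|\Delta\|_F^2\lesssim\lambda n^2$.

Truncation at most doubles the error, so $E=M-QJQ^{\mathrm T}$ satisfies $\|E\|_F\lesssim\sqrt\lambda\,n$. Weyl's inequality gives the claim on $Q^{\mathrm T}Q$.

Let $B=Q^+MQ^{+\mathrm T}$. This matrix is skew-symmetric, and $\|BJ^{-1}-I\|\lesssim\sqrt\lambda$. Let $A=(BJ^{-1})^{1/2}$, defined by the power series at $I$. The identity $JA^{\mathrm T}=AJ$ holds because it holds for every power of $BJ^{-1}$. Thus $AJ$ is skew-symmetric. Define
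$$X=MQ^{+\mathrm T}(AJ)^{-1}.$$
Then $Q^+X=A$, so $\Gamma X=0$. Moreover,
$$XJX^{\mathrm T}=MQ^{+\mathrm T}B^{-1}Q^+M=M,$$
since $M$ has rank $r$ and $B$ is invertible. Finally,
$$X-Q=Q(A^{-1}-I)+EQ^{+\mathrm T}(AJ)^{-1}$$
has Frobenius norm $O(\sqrt{\lambda n})$, and $\|x_i\|\le2\|M_{i\cdot}\|\|Q^+\|\le3h^2$. ∎

### A.3 Proof of Lemma 3

Let $\mathsf D_Zu=uJZ^{\mathrm T}+ZJu^{\mathrm T}$. Its entries are $b_{ij}^{\mathrm T}u$. Write $u=QB+u_\perp$ with $Q^{\mathrm T}u_\perp=0$. Then
$$\mathsf D_Qu=Q\big(BJ-(BJ)^{\mathrm T}\big)Q^{\mathrm T}+u_\perp JQ^{\mathrm T}+QJu_\perp^{\mathrm T}$$
is an orthogonal decomposition, and $\Gamma u=\sqrt n\,\mathrm{sym}(BJ)$. Hence
$$\|\Gamma u\|_F^2+\|\mathsf D_Qu\|_F^2/n\gtrsim\|u\|_F^2.$$
The same bound holds for $\mathsf D_Z$, because $\|\mathsf D_Zu-\mathsf D_Qu\|_F\lesssim\rho\sqrt n\|u\|_F$.

Next, expanding the square gives
$$\frac1d\sum_{i<j}W_{ij}(b_{ij}^{\mathrm T}u)^2-\frac{\|\mathsf D_Zu\|_F^2}{2n}=\sum_iu_i^{\mathrm T}JG_iJ^{\mathrm T}u_i+\sum_{i,j}N_{ij}\big\langle u_i\otimes z_i,\,Jz_j\otimes Ju_j\big\rangle .$$
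The first sum on the right is at least $-2\sqrt\rho\|u\|_F^2-C\|\Pi_Vu\|_F^2$. The second is at least $-C\lambda\|u\|_F^2$. The lemma follows for small $\rho$. ∎

### A.4 Proof of Lemma 4

In both parts, $Z$ is $(\rho/4,s)$-accurate. Hence $\|Z-Q\|_F\lesssim\rho\sqrt n$ and $Z^{\mathrm T}Z\succeq cnI$. Let $B$ be the set of rows with error above $\rho^2$ in part (a), or above $\rho/4$ in part (b).

**Flagged items.** Evaluate the reweighting objective at the adjacency matrix of the fold's base graph. Split
$$G_i=\sum_jN_{ij}x_jx_j^{\mathrm T}+\sum_{j\notin B}N_{ij}(z_jz_j^{\mathrm T}-x_jx_j^{\mathrm T})+\sum_{j\in B}N_{ij}(z_jz_j^{\mathrm T}-x_jx_j^{\mathrm T}).$$
The first term is $O(\lambda)$ by typicality, since $X$ is $\tilde X$ times a bounded matrix. The second is $O(\rho)$, since $\sum_j|N_{ij}|\le3$. The squared norms of the third term sum over $i$ to $O(\lambda^2s)$, since $\|N\|\le\lambda$.

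Thus the optimal value is $O(\lambda^2s)$, and the chosen weights satisfy $|V|\lesssim\rho^{19}s$.

**Part (a).** For $i\notin V$, the repair objective divided by $d$ is strongly convex on $\mathbb B$ with a constant modulus. Its minimizer $z_i'$ is therefore within a constant times the norm of its gradient at $x_i$. By Hoeffding's inequality,
$$\|z_i'-x_i\|\lesssim\sqrt{\frac{\log n}d}+\frac1d\sum_jW_{ij}\|z_j-x_j\|\lesssim\rho^2+\frac sn+|(N\mathbf 1_B)_i| .$$
At most $\lambda^2s/\rho^4$ items have $|(N\mathbf 1_B)_i|>\rho^2$. Every other unflagged item has error $O(\rho^2)\le\rho/4$.

**Part (b).** Let $S=B\cup V$, so that $|S|\lesssim s$. Let $X^\circ$ equal $Z$ on $S$ and $X$ elsewhere. Take $P=dk(\Gamma^{\mathrm T}\Gamma+\Pi_V)$. By Lemma 3, we may apply Lemma 1 with $\nu=c\,dk$, $\bar\nu=2dk$ and $\epsilon=\rho$.

The algorithm's map is $F=F^\circ+q$, where
$$q=dk\,\Gamma^{\mathrm T}\Gamma(X^\circ-X)+\sum_\alpha\omega_\alpha w_\alpha b_\alpha\big(g(m_\alpha(X^\circ))-p_\alpha\big).$$
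Row $i$ of the last sum has norm $O\big(k\sum_jW_{ij}(\mathbf 1_S(i)+\mathbf 1_S(j))\big)$. Since $\|W\|\le2d$, we get $\|q\|\lesssim dk\sqrt s$.

By Lemma 1(a) and (b), the output is $X^\circ$ plus two errors. One has row norms $O(\sqrt{\log n/(dk)})\le\rho^2/2$. The other has squared Frobenius norm $O(s)$. Thus $O(s/\rho^4)$ rows are farther than $\rho^2$ from $X$.

If $s=0$, then $S=\emptyset$ and $q=0$, so only the first error remains. Taking real parts and projecting onto $\mathbb B$ cannot increase any row's error. ∎

## Appendix B Proof of Theorem 2

Write $\mu=npk$. We condition on the graphs, assuming that $\mathcal G_0$ is $np$-typical and that (5) holds. In particular, $d_{\max}\ge np/2$.

**Step 1: The information matrix.** Let $(Q,X)$ satisfy the conclusion of Lemma 2. One such choice is $Q=X$, taken from the real Schur form of $M$. Put $a_{ij}=\nabla m_{ij}(X)$ and
$$H_*=\mu\Gamma^{\mathrm T}\Gamma+\sum_\alpha g'(M_\alpha)a_\alpha a_\alpha^{\mathrm T},$$
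where the sum is over all comparisons. Apply Lemma 3 to the base graph with $Z=X$. No item is flagged, so $H_*\succeq c\mu I$. Also $\|H_*\|\lesssim d_{\max}k$.

The directions $XSJ$ with $S$ symmetric are orthogonal to every $a_{ij}$. Since $H_*\succ0$, the map $\Gamma$ is injective on them. By dimension, it maps them onto the symmetric matrices. Every element of $\mathcal T$ therefore comes from some $u$ with $\Gamma u=0$, and the Fisher form is positive definite.

Let $u=H_*^{-1}a_{ij}$. Testing $H_*u=a_{ij}$ against the directions $XSJ$ gives $\Gamma u=0$. It follows that $A^{ij}=uJX^{\mathrm T}+XJu^{\mathrm T}$. Consequently,
$$A^{ij}_\alpha=a_{ij}^{\mathrm T}H_*^{-1}a_\alpha,\qquad v_{ij}=a_{ij}^{\mathrm T}H_*^{-1}a_{ij},\qquad\frac1{d_{\max}k}\lesssim v_{ij}\lesssim\frac1\mu. \tag{11}$$
The lower bound uses $\|a_{ij}\|\gtrsim1$, which follows from the last condition in (1). The quantities $A^{ij}$ and $v_{ij}$ do not depend on the choice of $(Q,X)$.

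**Step 2: The selected pairs carry little information.** Equip $\mathcal T$ with the Fisher inner product. Each observed pair $e$ contributes a positive rank-one operator of norm $kg'(M_e)v_e\lesssim1/(np)$, and these operators sum to the identity. Since $\eta np\ge\log n$, matrix Bernstein gives, with high probability,
$$\sum_{\alpha\text{ selected}}g'(M_\alpha)A_\alpha^2\lesssim\eta\,\langle A,A\rangle_{\mathcal G}\qquad\text{for all }A\in\mathcal T. \tag{12}$$

**Step 3: Applying Lemma 1.** For large $c_2$, Theorem 1 applies to the selected pairs. From now on, $(Q,X)$ comes from that run. By (6), $\|Z-X\|_{2,\infty}\le\epsilon/4$.

Let $\mathcal A$ be the set of unselected comparisons. For small $c_3$, condition (5) gives
$$\epsilon^2\lesssim\frac{\epsilon^2d_{\max}k}{\mu}=\frac{C^2d_{\max}\log n}{\eta\,(np)^2k}\le\eta . \tag{13}$$
Hence
$$\sum_{\alpha\in\mathcal A}\big((b_\alpha-a_\alpha)^{\mathrm T}u\big)^2\lesssim\epsilon^2d_{\max}k\|u\|_F^2\lesssim\eta\|u\|_{H_*}^2 . \tag{14}$$
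Combining (12), (14) and $|g'(m_\alpha(Z))-g'(M_\alpha)|\lesssim\epsilon$, we obtain
$$\|H_*^{-1/2}HH_*^{-1/2}-I\|\lesssim\sqrt\eta . \tag{15}$$

Thus Lemma 1 applies with $X^\circ=X$, $\nu=c\mu$, $\bar\nu=2d_{\max}k$ and $\vartheta\lesssim\sqrt\eta$. Here $F=F^\circ$, because $\Gamma X=0$. We use the test vectors $a_{ij}$, and take a union bound over the at most $n$ draws of the complex weights.

**Step 4: The expansion.** Fix a pair and put $\gamma_\alpha=a_{ij}^{\mathrm T}H^{-1}b_\alpha$. By (11), (14) and (15),
$$\sum_{\alpha\in\mathcal A}(\gamma_\alpha-A^{ij}_\alpha)^2\lesssim\eta\,v_{ij}.$$
Let $\bar\omega_\alpha$ be the average of $\mathrm{Re}\,\omega_\alpha$ over the draws. Lemma 1(c) gives
$$\begin{aligned}a_{ij}^{\mathrm T}(\hat Z-X)-L_{ij}={}&\sum_{\alpha\in\mathcal A}\bar\omega_\alpha(\gamma_\alpha-A^{ij}_\alpha)\xi_\alpha+\sum_{\alpha\in\mathcal A}(\bar\omega_\alpha-1)A^{ij}_\alpha\xi_\alpha\\&-\sum_{\alpha\notin\mathcal A}A^{ij}_\alpha\xi_\alpha+O\big(\sqrt{\eta v_{ij}\log n}\big).\end{aligned}$$
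Each of the three sums is $O(\sqrt{\eta v_{ij}\log n})$ by Hoeffding's inequality.

- For the first, condition on the selected data and the complex weights.
- For the second, condition on all outcomes and use the $\lceil1/\eta\rceil$ independent draws.
- For the third, condition only on the graph and the selection, and use (12).

By Lemma 1(b), (11) and (13), the remaining quadratic term satisfies
$$|\hat M_{ij}-M_{ij}-a_{ij}^{\mathrm T}(\hat Z-X)|\lesssim\frac{\log n}\mu\lesssim\frac{\sqrt{d_{\max}k}\,\log n}{\mu}\sqrt{v_{ij}}\lesssim\eta\sqrt{v_{ij}\log n}.$$
Since $\eta\log n=c\delta^2$, the first claim follows for small $c$.

Next, $\|b_{ij}-a_{ij}\|_{H_*^{-1}}\lesssim\epsilon/\sqrt\mu\lesssim\sqrt{\eta v_{ij}}$ by (11) and (13). Together with (15), this proves the claim on $\hat v_{ij}$. Hoeffding's inequality for $L_{ij}$ proves the third claim.

Finally, $|A^{ij}_\alpha|\le\sqrt{v_{ij}v_\alpha}\lesssim\sqrt{v_{ij}/\mu}$. By the Berry–Esseen theorem, $L_{ij}/\sqrt{v_{ij}}$ is within $O(\mu^{-1/2})=O(\delta)$ of $\mathcal N(0,1)$. The normal approximation follows from the first claim. ∎

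## Appendix C Proof of Theorem 3

**Construction.** Fix a set $S\subset[n]\setminus\{1,2\}$ of size $D$. Set $q_{1j}=q_{2j}=1$ for $j\in S$, and $q_{ij}=p$ for all other pairs. Then $d_{\max}\le2D$ with high probability.

Let $\zeta=(Dk)^{-1/4}$ and $t_1=c_*/\sqrt{npk}$ for a small constant $c_*$. For $t\in\{0,t_1\}$ and $s\in\{\pm1\}^S$, set
$$x_1=(t,1),\qquad x_2=(0,1),\qquad x_j=(1,\zeta s_j)\quad(j\in S).$$
Split the other items as evenly as possible between $(1,0)$ and $(0,1)$. Then $X^{\mathrm T}X\succeq(n/5)I$, all rows have norm at least $1$, and $\|M\|_{\max}\le2$. Thus $M\in\mathcal M(2,8)$. Also,
$$M_{12}=t,\qquad M_{1j}=t\zeta s_j-1\quad(j\in S).$$
Let $\mathcal F$ consist of these matrices with $|\sum_js_j|\le D/2$.

**The Cramér–Rao bound is small.** On $\mathcal F$, we have $\sum_{j\in S}x_jx_j^{\mathrm T}\succeq(D\zeta^2/2)I$. Step 1 of Appendix B needs only a typical base graph, so it applies here with $Q=X$.

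For $i\in\{1,2\}$, we have $u_i^{\mathrm T}Jx_j=a_{ij}^{\mathrm T}u-x_i^{\mathrm T}Ju_j$. Therefore
$$D\zeta^2\|u_i\|^2\lesssim\sum_{j\in S}(a_{ij}^{\mathrm T}u)^2+\|u\|_F^2\lesssim\|u\|_{H_*}^2/k .$$
Since $|a_{12}^{\mathrm T}u|\lesssim\|u_1\|+\|u_2\|$, formula (11) gives $v_{12}\lesssim1/(Dk\zeta^2)=1/\sqrt{Dk}$.

**The two values of $t$ cannot be distinguished.** Draw $s$ uniformly from $\{\pm1\}^S$. Let $\mathbb P_t$ be the resulting law of the graphs and outcomes. We bound $\mathrm{KL}(\mathbb P_{t_1}\|\mathbb P_0)$ by the chain rule.

The graphs and the comparisons that do not involve item 1 contribute nothing. The comparisons between item 1 and items outside $S$ do not depend on $s$, and contribute $O(npk\,t_1^2)$.

Now reveal the outcomes of the pairs $(1,j)$, $j\in S$, one pair at a time. Under $\mathbb P_0$, they are independent $\mathsf{Bernoulli}(p_0)$ variables with $p_0=g(-1)$, regardless of the past. By convexity of the divergence, the contribution of the pair $(1,j)$ can only increase if we also condition on all signs other than $s_j$.

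Let $\bar s_j$ be the resulting conditional mean of $s_j$. Given the other signs and the graph, let $\mathbb Q_\pm$ be the laws of the outcomes of $j$ against items other than 1 when $s_j=\pm1$. Flipping $s_j$ changes each of their log-odds by $O(\zeta)$. The conditional expectation of $\bar s_j^2$ is
$$\frac12\int\frac{(d\mathbb Q_+-d\mathbb Q_-)^2}{d\mathbb Q_++d\mathbb Q_-}\le\int\big(\sqrt{d\mathbb Q_+}-\sqrt{d\mathbb Q_-}\big)^2\le\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-).$$
Item $j$ has expected degree $O(np)$, so $\mathbb E\,\bar s_j^2\lesssim npk\,\zeta^2$.

Put $e_\pm=\big(g(\pm t_1\zeta-1)-p_0\big)/\sqrt{p_0(1-p_0)}$. Let $\sigma,\sigma'$ be independent signs with mean $\bar s_j$. Then $|e_\pm|\lesssim t_1\zeta$ and $|\mathbb Ee_\sigma|\lesssim|\bar s_j|t_1\zeta+t_1^2\zeta^2$. Since $kt_1^2\zeta^2\le1$, the conditional $\chi^2$-divergence of the $k$ outcomes of $(1,j)$ is
$$\mathbb E(1+e_\sigma e_{\sigma'})^k-1\lesssim k\,\bar s_j^2\,t_1^2\zeta^2+k^2t_1^4\zeta^4 .$$
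This bounds the corresponding Kullback–Leibler divergence. Summing over $j$ and using $Dk\zeta^4=1$, we obtain
$$\mathrm{KL}(\mathbb P_{t_1}\|\mathbb P_0)\lesssim npk\,t_1^2+D\big(npk^2t_1^2\zeta^4+k^2t_1^4\zeta^4\big)\lesssim c_*^2 .$$

For small $c_*$, Pinsker's inequality bounds the total variation distance by $1/4$. With $t$ also drawn uniformly, every estimator then has $|\hat M_{12}-t|\ge t_1/2$ with probability at least $3/8$. The sign vectors excluded from $\mathcal F$ have probability at most $2e^{-D/8}$. Hence some member of $\mathcal F$ has error probability at least $1/3$. ∎
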